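# ORACLES IN Σ₂ᵖ ∩ Π₂ᵖ ARE NOT SUFFICIENT FOR RELATIVIZED EXACT LEARNING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Köbler and Lindner proved that an oracle in $\Sigma_2^p$ makes boolean circuits, and every honest class of polynomial query complexity, exactly learnable in deterministic polynomial time. We show that no relativizing argument lowers this oracle to $\Sigma_2^p\cap\Pi_2^p$, either for circuits or for any of the three combinations of membership and equivalence queries. In a suitable relativized world, a class of threshold concepts has polynomial query complexity for each query type, yet takes exponential time to learn with any oracle in $\Sigma_2^p\cap\Pi_2^p$. The bound allows both query types and arbitrary circuits as hypotheses, and it extends to promise oracles given by disjoint pairs of $\Sigma_2^p$ sets. Thus exact learning is harder than constructing functions of near-maximum circuit complexity, for which symmetric alternation suffices in every relativized world.

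*Keywords:* Query Learning, Polynomial Hierarchy, Relativization, Symmetric Alternation

## 1. Introduction

A concept class may be learnable from few queries in Angluin's model [2] even though suitable queries are hard to find. This difficulty can be measured by the oracle that a polynomial-time learner needs. Hellerstein et al. [10] showed that an oracle in $\Sigma_4^p$ suffices for every honest class that is learnable with polynomially many membership and equivalence queries. Bshouty et al. [5] learned boolean circuits from equivalence queries with an oracle in $\Sigma_3^p$. They also gave *randomized* learners with an oracle in $\mathcal{NP}$, both for circuits and for the case of membership queries alone. Köbler and Lindner [14] brought all the deterministic bounds down to $\Sigma_2^p$ and asked for a lower bound.

For a later theorem on general query protocols, the same authors showed that the oracle cannot be moved to a lower level unless the polynomial hierarchy collapses [15]. No such result should be expected for circuits. If $\mathcal E$ requires nondeterministic circuits of exponential size, then the learner of [5] can be derandomized, and $\mathcal{NP}$ suffices [21]. The question is therefore how far the oracle can be lowered *unconditionally*. All the upper bounds above relativize, and we ask how far relativizing methods can go.

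One source of relativized lower bounds is circuit complexity. A deterministic learner for circuits yields explicit hard functions [12], so $\mathcal{NP}$ does not suffice relative to Wilson's oracle, where $\mathcal P^{\mathcal{NP}}$ has linear-size circuits [22]. Aaronson [1] used a similar connection to show that relativizing methods cannot make the $\mathcal{NP}$ queries in [5] parallel. This approach does not reach $\Sigma_2^p\cap\Pi_2^p$. For more than twenty years, the best construction of hard truth tables used a $\Sigma_2^p$ oracle [19], just as the best learner does. Then Chen, Hirahara and Ren [7] and Li [17] gave relativizing constructions in the symmetric alternation class $\mathcal S_2^p\subseteq\mathcal{ZPP}^{\mathcal{NP}}\subseteq\Sigma_2^p\cap\Pi_2^p$. It even suffices to find minima of succinctly given linear orders [16]. One might hope for the same improvement in learning. The relativized hardness of approximate counting [4, 20] does not exclude it, since a learner may waste polynomially many queries and need not count anything.

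In this paper we show that learning admits no such improvement. We construct a relativized world and an honest class that is polynomial-query learnable with membership queries alone, and also with equivalence queries alone. Every deterministic learner for this class with an oracle in $\Sigma_2^p\cap\Pi_2^p$ needs time $2^{\Omega(n)}$ for infinitely many target sizes $n$. The learner may use both query types and may submit arbitrary circuits, even circuits that call its oracle. Consequently the bound applies to boolean circuits as well. It also covers the promise version of $\mathcal S_2^p$ and all single-valued $\Sigma_2^p$ subroutines, including zero-error pseudodeterministic algorithms with an $\mathcal{NP}$ oracle. Finally, we show that learning can remain hard while $\mathcal E$ requires ordinary circuits of exponential size.

The hard task is binary search in a linear order stored in the oracle. No fixed distribution of orders is hard, because a randomized learner succeeds on every order. Our adversary therefore builds the order in response to the learner. It uses four known ideas:

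- the density-restoring partitions of Göös, Pitassi and Watson [8];
- local arguments against depth-three circuits [9];
- conflicts between opposite certificates, as in the relativized study of $\mathcal{NP}\cap co\mathcal{NP}$ [3];
- elimination by domination and by weights [6, 13, 18].

The new step is that, with high probability, every relevant $\Sigma_2^p$ certificate for the final order is satisfied at each intermediate stage once a few future elements are added. The adversary can then run a halving algorithm of its own on these possible futures.

## 2. Preliminaries

We use the learning model of [14]. A *representation class* assigns a concept $\mu(r)\subseteq\{0,1\}^*$ to each representation $r$. The *size* of a concept is the length of its shortest representation. The class is *honest* if its representations can be recognized, and $x\in\mu(r)$ can be decided, in polynomial time.

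A *membership query* asks whether a string belongs to the target concept. An *equivalence query* submits a hypothesis and receives either "Yes" or a counterexample chosen by the teacher. Polynomial bounds on queries and time refer to the size of the target and the length of the longest counterexample received so far. Logarithms have base 2, and $[m]=\{1,\dots,m\}$.

In the world relative to a set $O$, all machines may query $O$, and circuits may contain $O$-gates. We write $\Sigma_2^{p,O}$ and $\Pi_2^{p,O}$ for the relativized classes. The learner's additional oracle is denoted by $A$.

A set $A$ is a *separator* of disjoint sets $A_0,A_1$ if $A_1\subseteq A$ and $A\cap A_0=\emptyset$. An algorithm that uses the promise problem $(A_0,A_1)$ as an oracle must work with every separator. A set in $\Sigma_2^p\cap\Pi_2^p$ is the only separator of a disjoint pair of $\Sigma_2^p$ sets. A promise problem in $\mathcal S_2^p$ also gives such a pair, since the conditions $\exists y\forall z\,D(x,y,z)$ and $\exists z\forall y\,\neg D(x,y,z)$ exclude each other.

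A *list* is a finite sequence of distinct strings of equal length. For a list $V$ we write $u\preceq_V v$ if both strings occur in $V$ and $u$ does not come after $v$.

**Definition 1** *A set $O$ is an* order oracle *if there are possibly empty lists $V_1,V_2,\dots$, with $V_n$ consisting of strings of length $n$, such that*
$$O=\bigcup_{n\ge1}\{uv: u\preceq_{V_n}v\}.$$
*The* threshold class *$\mathcal T^O$ has all nonempty strings as representations. For $|r|=n$,*
$$\mu(r)=\{0^{n+1}\}\cup\{1u:|u|=n,\ ur\in O\}.$$

**Proposition 1** *For every order oracle $O$, the class $\mathcal T^O$ is honest relative to $O$. It is polynomial-query learnable with membership queries alone, and with equivalence queries alone.*

**Proof.** Honesty is immediate. The concepts of size $j$ form a chain under inclusion with at most $2^j$ members.

With membership queries, ask $0^2,0^3,\dots$ to find the size $n$ of the target. Then perform binary search in the chain, each time asking a string that distinguishes two consecutive concepts in the middle of the remaining part.

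With equivalence queries, try $j=1,2,\dots$ in turn. As long as some concept of size $j$ is consistent with the answers, submit a median such concept. A counterexample eliminates this concept together with all its subsets or all its supersets. Hence at most $j+1$ queries are spent on size $j$. □

For the lower bound we allow a more liberal learner. It is a deterministic machine with oracles $O$ and $A$ that uses both query types. A hypothesis may be any circuit with $O$-gates and $A$-gates, where a circuit with $\ell$ inputs represents a subset of $\{0,1\}^\ell$. The learner *succeeds* when it receives "Yes". A learner in any of the three models of [14] can be put in this form by converting its representations to circuits and submitting its output as a last query. On a target of size $n$, our teacher will give only counterexamples of length $n+1$.

## 3. Generating Hard Orders

Fix a multiple $n\ge520$ of 40, and put
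$$k=2^{n/40},\qquad m=k^{20},\qquad q=k^{-10},\qquad N=k^3.$$
Then $k\ge11n$ and $q=m^{-1/2}$. Strings of length $n$ are called *names*, and lists now consist of names. We identify a name with a pair $(i,\alpha)\in[m]\times[m]$ and call $i$ its *index*. For a set $S$ of names, $V|S$ is the list obtained from $V$ by deleting the names outside $S$.

The next definition describes how a $\Sigma_2^p$ computation can depend on a list.

**Definition 2** *A* test *is a predicate on lists together with a set $S$ of at most $k$ names, its* scope, *such that the value of the predicate on $V$ depends only on $V|S$. A* certificate *is a finite sequence of tests, of any length. A list* satisfies *the certificate if it passes all these tests. A set $P$ of lists is* simple *if there is a family of at most $2^k$ certificates such that $V\in P$ exactly when $V$ satisfies one of them.*

The adversary keeps an unfinished list called a *frame*. A frame is a sequence of distinct names and one or two nonadjacent stars $*$. The stars mark the places where names may still be inserted. In set expressions, a frame stands for the set of its names. A *filling* $X$ of a frame $c$ consists of one list for each star, with all names distinct and outside $c$. Substituting these lists for the stars gives the list $c[X]$.

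The first frame is a single star. A frame changes only by replacing stars with sequences, possibly empty, of new names and stars. The *final list* $V$ is the last frame with its stars deleted. Thus, for every earlier frame $c$, there is a unique filling $X$ with $V=c[X]$. In particular, every name of $V$ outside $c$ *belongs to* one star of $c$.

New names come from a random pool $\{(i,\pi(i)):i\in[m]\}$, where $\pi:[m]\to[m]$ is uniformly distributed. The adversary sees the whole pool, so its choices leak information about names that it has not yet used. We discard the names about which too much has leaked.

**Definition 3** *A* state *is a pair $(I,\Pi)$, where $I\subseteq[m]$ and $\Pi$ is a nonempty set of functions $[m]\to[m]$ that agree on $I$. The state is* spread *if, for every $J\subseteq[m]\setminus I$ and every $\alpha:J\to[m]$, at most a $q^{|J|}$-fraction of $\Pi$ extends $\alpha$. Its* potential *is*
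$$\Phi(I,\Pi)=(m-|I|/2)\log m-\log|\Pi|.$$

Since $|\Pi|\le m^{m-|I|}$, we have $\Phi(I,\Pi)\ge n|I|/4$. The following is the density-restoring partition of [8]. We include its proof in the form that we need.

**Lemma 1** [8] *For every state $(I,\Pi)$ there are spread states $(I_j,\Pi_j)$ with $I_j\supseteq I$ such that the sets $\Pi_j$ partition $\Pi$ and*
$$\sum_j\frac{|\Pi_j|}{|\Pi|}\,\Phi(I_j,\Pi_j)\le\Phi(I,\Pi)+2.$$

**Proof.** Suppose that $\Pi_1,\dots,\Pi_{j-1}$ have been chosen and that the remainder $\Pi'$ is nonempty. Choose a maximal $J\subseteq[m]\setminus I$ for which some $\alpha:J\to[m]$ is extended by at least a $q^{|J|}$-fraction of $\Pi'$. Such a set exists because the empty set qualifies. Let $\Pi_j$ consist of these extensions, and put $I_j=I\cup J$. By maximality, $(I_j,\Pi_j)$ is spread.

Put $x_j=|\Pi'|/|\Pi|$. From $|\Pi_j|\ge m^{-|J|/2}|\Pi'|$ we get
$$\Phi(I_j,\Pi_j)\le\Phi(I,\Pi)+\log(1/x_j).$$
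With $x_j=0$ after the last part, the average of the additional term is
$$\sum_j(x_j-x_{j+1})\log(1/x_j)\le\int_0^1\log(1/x)\,dx<2.\qquad\square$$

We now state the rules that the adversary will obey. After drawing $\pi$ it is deterministic. It maintains a spread state $(I,\Pi)$ with $\pi\in\Pi$, starting with $I=\emptyset$ and the set of all functions. Indices in $I$ are *spent*, and the names $(i,\pi(i))$ with $i\notin I$ are *available*.

The adversary makes at most $N$ *moves*. In a move it announces a message from a fixed set of at most $2^{4nk}$ messages. The choice may depend on all of $\pi$. The message specifies at most $k$ available names, which are inserted into the frame. Names enter the frame in no other way. The state is then updated in two steps.

1. Restrict $\Pi$ to the functions that would have produced the same message, and add the indices of the inserted names to $I$.
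2. Apply Lemma 1, using a fixed partition for each state, and pass to the part containing $\pi$.

The *history* consists of the messages and states so far. The frame and the decision to stop must be determined by the history.

Conditioned on a history, $\pi$ is uniform on the current $\Pi$. Since the state is spread, every set $S$ of names satisfies
$$\Pr[\text{move }t\text{ inserts all names in }S\mid\text{history after }t-1\text{ moves}]\le q^{|S|}.\tag{1}$$
Also, a name that is inserted at some time was available at all earlier times.

**Lemma 2** *The probability that all indices become spent is at most $20k^{-16}$.*

**Proof.** The initial potential is 0. Condition on the history before a move. In the first update step, the expected increase of $-\log|\Pi|$ is the entropy of the message, which is at most $4nk$. Enlarging $I$ does not increase the potential. The second step adds at most 2 in expectation.

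The expected final potential is therefore at most $5nkN$. Hence the expected final size of $I$ is at most $20kN=20k^4$. Now apply Markov's inequality with $m=k^{20}$. □

A *round* is a move that takes a filling and inserts its lists immediately to the left of their respective stars, or immediately to the right of them. A *phase* consists of one or more consecutive rounds, followed by a move that announces a bit and inserts nothing. We write $c_0$ for the frame at the start of a phase and $c_1,\dots,c_\ell$ for the frames after its rounds. The stars of these frames correspond to each other. The number $\ell$ may depend on $\pi$.

**Definition 4** *A* core *for a certificate $\varphi$ in a phase is a chain $K_1\subseteq\dots\subseteq K_\ell$ of sets of names from the final list $V$, all outside $c_0$, such that $|K_\ell|\le k$ and $V|(c_j\cup K_j)$ satisfies $\varphi$ for every $j\in[\ell]$.*

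The final list may contain far more than $k$ names that are inserted after the phase. The next lemma shows that a certificate is very unlikely to need more than $k$ additional names, however the adversary selects them from the pool.

**Lemma 3** *Condition on a history at which a phase starts, and fix a certificate $\varphi$. The probability that $V$ satisfies $\varphi$ but $\varphi$ has no core in this phase is at most $4^{-k}$.*

**Proof.** Let the phase start after move $t_0$. When $V$ satisfies $\varphi$, we try to construct a core greedily. Start with $K=\emptyset$ and consider $j=1,\dots,\ell$ in turn. As long as $V|(c_j\cup K)$ does not satisfy $\varphi$, take the first test that it fails. Since $V$ passes this test, the scope contains a name of $V$ outside $c_j\cup K$. Add the first such name to $K$. When all tests are passed, put $K_j=K$.

If there is no core, this procedure selects more than $k$ names. Let $a_1,\dots,a_k$ be the first $k$ of them. Their *record* contains, for each $i$:

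- the value $j_i$ of $j$ at which $a_i$ is selected;
- the position of $a_i$ in the lexicographically ordered scope of the failed test;
- the number $t_i$ of the move that inserts $a_i$;
- the star of $c_0$ to which $a_i$ belongs;
- the rank of $a_i$ among $a_1,\dots,a_k$ in $V$.

We have $j_1\le\dots\le j_k$. Moreover, $t_i>t_0+j_i$ because $a_i\notin c_{j_i}$. There are at most $(2k^2N^2)^k$ records with these properties.

Fix one such record. On an arbitrary run of the adversary, define names $\hat a_1,\dots,\hat a_k$ inductively as follows. Take $c_{j_i}$ and fill its stars with those of $\hat a_1,\dots,\hat a_{i-1}$ that it does not already contain, using the recorded stars and ranks. Find the first test of $\varphi$ that the resulting list fails. Let $\hat a_i$ be the name at the recorded position in its scope. If any of these operations is impossible, or if the name repeats an earlier one, leave $\hat a_i$ and all subsequent names undefined.

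On a run that produces the fixed record, the list just formed is $V|(c_{j_i}\cup\{a_1,\dots,a_{i-1}\})$. So by induction $\hat a_i=a_i$ for all $i$. On every run, the history after move $t_0+j_i$ determines whether $\hat a_i$ is defined and what its value is. In particular, this is determined before move $t_i$.

Let $d_t$ be the number of indices $i$ with $t_i=t$. Let $E_t$ be the event that the corresponding names $\hat a_i$ are all defined and are inserted by move $t$. This event is determined by the history after move $t$. By (1), its probability conditioned on any history before that move is at most $q^{d_t}$. Hence all the events $E_t$ occur with probability at most $\prod_tq^{d_t}=q^k$.

Summing over the records bounds the probability in the lemma by
$$(2k^2N^2q)^k=(2/k^2)^k\le4^{-k}.\qquad\square$$

## 4. Answering Oracle Queries

An *oracle query* is a pair $(P_0,P_1)$ of disjoint simple sets of lists. An answer $b$ is *correct* if the final list is not in $P_{1-b}$. The adversary has to answer now, although it will insert many more names later.

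**Theorem 1** *An oracle query determined by the current history can be answered by a phase of at most $10nk$ moves with the following property. For every continuation that obeys the rules of Section 3, the conditional probability that the answer is incorrect is at most $2^{1-k}$.*

**Proof.** Let $c_0$ be the current frame. A *plan* is a pair $(X,s)$, where $X$ is a filling of $c_0$ with at most $k$ available names and $s$ assigns a *start time* in $[N]$ to each of these names. For a frame $c$ of the phase, let $X(j,c)$ be obtained from $X$ by deleting all names that occur in $c$ or have start time greater than $j$. The current *weight* of the plan is $2^e$, where $e$ is the number of names of $X$ outside the current frame. Weights are at least 1 and never increase.

The adversary maintains two sets $\mathcal K_0,\mathcal K_1$ of plans. To *play* $(X,s)$ in round $j$ means to insert $X(j,c_{j-1})$. A plan from $\mathcal K_0$ is inserted to the left of the stars, and a plan from $\mathcal K_1$ to the right. A plan *hurts* a plan of the other set if playing the first would at least halve the weight of the second, or would cause its removal under rule (a) in Figure 1.

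> $\mathcal K_0\leftarrow$ all plans; $\ \mathcal K_1\leftarrow$ all plans; $\ j\leftarrow0$
>
> **while** $\mathcal K_0\ne\emptyset$ and $\mathcal K_1\ne\emptyset$ **do**
>
> &emsp; $j\leftarrow j+1$
>
> &emsp; play the first plan that hurts at least half of the other set, by weight
>
> &emsp; let $c_j$ be the new frame, and update the state
>
> &emsp; for $b=0,1$, remove from $\mathcal K_b$ every plan $(X,s)$ such that
>
> &emsp;&emsp; (a) $c_j[X(j,c_j)]\notin P_b$, or
>
> &emsp;&emsp; (b) some name of $X$ is neither in $c_j$ nor available
>
> **endwhile**
>
> announce 0 if $\mathcal K_1=\emptyset$, and 1 otherwise

Fig. 1. Answering the oracle query $(P_0,P_1)$

We first show that a suitable plan exists in every round. Take $(X,s)\in\mathcal K_0$ and $(X',s')\in\mathcal K_1$, and put $Y=X(j,c_{j-1})$ and $Y'=X'(j,c_{j-1})$. If $Y$ and $Y'$ share a name, then playing either plan at least halves the weight of the other.

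Otherwise, let $W$ be the list obtained from $c_{j-1}$ by replacing each star with its list from $Y$ followed by its list from $Y'$. Whichever plan is played, $W$ is the list that rule (a) examines for the other plan. Since $W$ cannot lie in both $P_0$ and $P_1$, again one of the plans hurts the other.

Now draw a plan from each set independently, with probabilities proportional to weight. One of the two directions of hurting has probability at least $1/2$. By averaging, some plan hurts at least half of the other set. Rule (b) ensures that playing it inserts only available names.

Next we count the moves. A filling with at most $k$ names can be written as a word of length $k+1$ over the names, a separator and a blank. So the initial weight of each $\mathcal K_b$ is at most
$$(2^n+2)^{k+1}(2N)^k\le2^{2nk}.$$
Every round multiplies the product of the two total weights by at most $3/4$. While the loop continues, this product is at least 1. The number of moves, including the announcement, is thus at most $2+4nk/\log(4/3)\le10nk$. A message is a bit or a filling together with a side, so the bound on the number of messages is respected.

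It remains to prove correctness. Fix families of at most $2^k$ certificates for $P_0$ and for $P_1$. By Lemma 3, except with probability $2\cdot2^k\cdot4^{-k}=2^{1-k}$, each of these certificates that is satisfied by the final list $V$ has a core. Assume that this holds and that $V\in P_b$. We show that the announced bit is $b$.

Choose a certificate $\varphi$ for $P_b$ that $V$ satisfies, and a core $K_1\subseteq\dots\subseteq K_\ell$ for it. Define $X$ and $s$ by
$$c_0[X]=V|(c_0\cup K_\ell),\qquad s(a)=\min\{j:a\in K_j\}.$$
Every name of $X$ is eventually inserted, so it stays available until it enters the frame. Hence $(X,s)$ is a plan, and rule (b) never removes it. For every round $j$ we have
$$c_j[X(j,c_j)]=V|(c_j\cup K_j).$$
This list satisfies $\varphi$ and therefore lies in $P_b$. So rule (a) never removes the plan from $\mathcal K_b$ either. The loop must end with $\mathcal K_b\ne\emptyset$ and $\mathcal K_{1-b}=\emptyset$, and the answer is $b$. □

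## 5. Learning with Membership and Equivalence Queries

We first state the lower bound as a game that does not refer to machines. For a list $V$ and a name $r$ in $V$, the *label* of a name $u$ is 1 if $u\preceq_Vr$, and 0 otherwise. A *player* of unlimited computational power makes requests of three kinds.

- It asks an oracle query and receives a bit.
- It asks for the label of a name and receives a bit.
- It asks for a *challenge* and receives a name. It must then guess the label of this name. Before guessing, it may ask oracle queries but make no other requests.

**Theorem 2** *For every deterministic player that makes at most $k=2^{n/40}$ requests, there are a play, a list $V$ and a name $r$ in $V$ for which all answers are correct and all guesses are wrong.*

**Proof.** We describe an adversary that obeys the rules of Section 3. Outside a challenge its frame has one star. Names to the left of this star will get label 1, and names to the right will get label 0.

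Oracle queries are answered by Theorem 1.

Suppose that the player asks for the label of $u=(i,\alpha)$. If $i$ is not spent, the adversary inserts $(i,\pi(i))$ immediately to the left of the star. Now $i$ is spent, so $u$ is either in the frame or will never enter it. The answer is 1 exactly when $u$ is in the frame to the left of the star.

For a challenge, the adversary takes the available name $u$ of least index, replaces the star by $*\,u\,*$, and presents $u$. The oracle queries that follow are answered with this two-star frame. If the player guesses 1, the adversary deletes the right star. If the player guesses 0, it deletes the left star. This puts $u$ on the side that contradicts the guess. All names that were present before the challenge keep their sides.

When the player has finished, the adversary inserts the available name $r$ of least index next to the star and stops. If it ever needs an available name and there is none, it gives up and stops.

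There are at most $10nk^2+1\le N$ moves. Everything the player sees is determined by the history, and hence so are its requests. By Lemma 2 and Theorem 1, the probability that the adversary gives up or answers some oracle query incorrectly is at most
$$20k^{-16}+k\,2^{1-k}<1.$$
Fix a function $\pi$ for which neither happens. Since $r$ takes the place of the last star, all announced labels are correct and all guesses are wrong. □

We can now prove the main result.

**Theorem 3** *There is an order oracle $O$ such that every disjoint pair of sets in $\Sigma_2^{p,O}$ has a separator $A$ and a constant $\varepsilon>0$ with the following property. For every deterministic learner with oracles $O$ and $A$, and for infinitely many $n$, there are a target of size $n$ in $\mathcal T^O$ and a teacher against which the learner does not succeed within $2^{\varepsilon n}$ steps. All counterexamples given by this teacher have length $n+1$.*

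**Proof.** A $\Sigma_2^p$ oracle machine accepts $x$ if $\exists y\forall z\,D^O(x,y,z)$ holds, where $D$ is deterministic. For each pair $(M_0,M_1)$ of such machines, fix $d\ge2$ such that $(|x|+2)^d$ bounds the lengths of $y,z$ and the running time of $D$ for both machines and all oracles. Put $\varepsilon=1/(80d)$.

Enumerate the triples $(M_0,M_1,L)$, where $L$ is a learner, so that each triple occurs infinitely often. We treat one triple in each stage. Before a stage, the lists $V_j$ with $j\le n_0$ have been fixed, for some $n_0$. For each pair $(M_0,M_1)$ we also maintain a finite partial function $\beta$ from strings to bits, initially empty. The invariant is that $\beta(x)=b$ implies that $M_{1-b}$ rejects $x$ relative to every order oracle with the lists fixed so far.

In the stage for $(M_0,M_1,L)$, choose a multiple $n>\max\{n_0,520\}$ of 40 so large that $T=\lfloor2^{\varepsilon n}\rfloor$ satisfies
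$$(T+2)^d\le k/2\qquad\text{and}\qquad T+T^2\le k.$$
For a list $V$, let $O_V$ be the order oracle with $V_n=V$ in which all other lists not yet fixed are empty. For $|x|\le T$, put
$$P_b(x)=\{V:M_b\text{ accepts }x\text{ relative to }O_V\}.$$

These sets are simple. To see this, take one certificate for each $y$. For each $z$ and each sequence of oracle answers on which $D(x,y,z)$ rejects, include the test that $O_V$ disagrees with at least one of those answers. Only queries $uv$ of length $2n$ depend on $V$, and the answer to such a query depends only on $V|\{u,v\}$. Thus every scope has at most $k$ names, and there are at most $2^k$ certificates.

If some $V$ lies in $P_0(x)\cap P_1(x)$ for some $|x|\le T$, set $V_n=V$. Otherwise, define a player that simulates $L$ for $T$ steps as follows.

- A query $uv$ to $O$ of length $2n$ becomes the oracle query $(\{V:u\not\preceq_Vv\},\{V:u\preceq_Vv\})$. Other queries to $O$ have known answers.
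- A query $x$ to $A$ is answered by $\beta(x)$. If this value is undefined, the player first asks $(P_0(x),P_1(x))$ and stores the answer as $\beta(x)$.
- A membership query $1u$ with $|u|=n$ becomes a request for the label of $u$. Among all other strings, only $0^{n+1}$ gets the answer 1.
- A hypothesis that does not have $n+1$ inputs gets the counterexample $0^{n+1}$. For any other hypothesis $h$, the player asks for a challenge $u$ and evaluates $h(1u)$, treating oracle gates as above. It guesses this value and gives $1u$ to $L$ as a counterexample.

Every hypothesis has a description of length at most $T$. So the player makes at most $T+T^2\le k$ requests. Take the play, the list $V$ and the name $r$ from Theorem 2. Set $V_n=V$ and keep the values of $\beta$ stored in this play.

In both cases, end the stage by fixing all remaining lists $V_j$ with $j\le k$ to be empty. None of the computations considered in the stage asks a query longer than $k$, so later stages do not affect them. Since the answers in the play are correct, the invariant is preserved.

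Let $O$ be the resulting oracle. Suppose that $M_0,M_1$ accept disjoint sets $A_0,A_1$ relative to $O$. Then the first case never occurred for this pair. With $\beta$ denoting the union of its partial functions over all stages, put
$$A=\{x:\beta(x)=1\}\cup\{x\in A_1:\beta(x)\text{ is undefined}\}.$$
By the invariant, $A$ is a separator of $A_0,A_1$, and it agrees with $\beta$.

Each stage for $(M_0,M_1,L)$ therefore describes an actual run of $L$ with oracles $O$ and $A$ on the target $\mu(r)$. The membership answers are correct. The counterexamples are valid because all guesses were wrong. Hence $L$ does not succeed within $T$ steps. □

Together with Proposition 1, this gives a lower bound in all three models of [14].

**Corollary 1** *Relative to $O$, there is an honest class that is polynomial-query learnable with equivalence queries, with membership queries, and with both. In none of these models is it polynomial-time learnable with the help of an oracle in $\Sigma_2^p\cap\Pi_2^p$, or of a promise oracle in $\mathcal S_2^p$.*

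The exponential bound also limits how sparingly one can use randomness, as in [5], or a stronger oracle, as in [14]. Call a coin toss or an answer from an arbitrary further oracle a *help bit*. Hypotheses remain circuits with $O$-gates and $A$-gates.

**Corollary 2** *Let $A\in\Sigma_2^{p,O}\cap\Pi_2^{p,O}$. No polynomial-time learner with oracles $O$ and $A$ and $o(n)$ help bits succeeds with positive probability on every target in $\mathcal T^O$ against every teacher.*

**Proof.** Suppose that there is such a learner. For $j=1,2,\dots$, simulate it for $2^j$ steps on each sequence of $j$ help bits. Reuse the earlier answer whenever a query to the teacher is repeated. All simulations then face one and the same teacher. If its counterexamples have length $n+1$, some simulation succeeds for a value $j=o(n)$. This gives a deterministic learner with running time $2^{o(n)}$, contrary to Theorem 3. □

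## 6. Learning Boolean Circuits

A concept of size $n$ in $\mathcal T^O$ is computed by a circuit of linear size with a single $O$-gate. Since Theorem 3 allows arbitrary circuits as hypotheses, it applies to every learner for circuits. The upper bound in the next statement is the relativized form of [14, Corollary 2].

**Corollary 3** *Relative to $O$, boolean circuits are polynomial-time learnable with equivalence queries and an oracle in $\Sigma_2^p$. They are not polynomial-time learnable with any oracle in $\Sigma_2^p\cap\Pi_2^p$, or any promise oracle in $\mathcal S_2^p$, even if membership queries are added.*

Deterministic learners yield hard functions [12]. To see that the converse fails, we use Li's single-valued algorithm for range avoidance in its relativized form.

**Theorem 4** [17, Theorem 4.1 and Remark 4.9] *For every set $O$ there is a function $F$, with graph in $\Sigma_2^{p,O}$, that maps each circuit with $O$-gates, $a$ inputs and $2a$ outputs to a string of length $2a$ outside its range.*

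**Corollary 4** *There is an oracle relative to which $\mathcal E$ requires circuits of size $2^{\Omega(\ell)}$ at all sufficiently large input lengths $\ell$, but boolean circuits are not polynomial-time learnable with membership and equivalence queries and any oracle in $\Sigma_2^p\cap\Pi_2^p$.*

**Proof.** Let $O$ be as in Theorem 3. We define truth tables $g_\ell\in\{0,1\}^{2^\ell}$ and a set $H\subseteq\{0\}^+$ that stores $g_\ell$ at the lengths $2^\ell,\dots,2^{\ell+1}-1$. For $\ell<4$, let $g_\ell$ be all zero.

For $\ell\ge4$, consider the circuits with $\ell$ inputs, gates for the join $O\oplus H$, and descriptions of length at most $2^{\ell/2}$. They can read only the part of $H$ given by $g_0,\dots,g_{\ell-1}$. From these tables we can construct, in time polynomial in $2^\ell$, a circuit $C_\ell$ with $O$-gates that maps a description padded to $2^{\ell-1}$ bits to the corresponding truth table. Put $g_\ell=F(C_\ell)$. Relative to $O\oplus H$, the language with truth tables $g_\ell$ belongs to $\mathcal E$ and requires circuits of exponential size.

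A $\Sigma_2^{p,O}$ machine can guess all of $H$ up to any polynomial length and verify the guess using the graph of $F$. Hence
$$H\in\Sigma_2^{p,O}\cap\Pi_2^{p,O}\qquad\text{and}\qquad\Sigma_2^{p,O\oplus H}=\Sigma_2^{p,O}.$$
Now let $A\in\Sigma_2^{p,O\oplus H}\cap\Pi_2^{p,O\oplus H}$. A polynomial-time learner for circuits relative to $O\oplus H$ with oracle $A$ would learn $\mathcal T^O$ with the oracles $O$ and $H\oplus A$. The latter set lies in $\Sigma_2^{p,O}\cap\Pi_2^{p,O}$, contrary to Theorem 3. □

So the hardness assumption that gives $\mathcal P=\mathcal{BPP}$ [11] cannot replace the assumption about nondeterministic circuits in any relativizing derandomization of the learner of [5].

Our lower bounds are relativized, and they do not cover oracles in $\mathcal{BPP}^{\mathcal{NP}}$. Lemma 3 needs a certificate for each answer, which a bounded-error computation does not supply. It remains open whether a relativizing learner with an $\mathcal{NP}$ oracle can be made pseudodeterministic when a small probability of error is allowed.
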